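# Parameter Dropout versus Client Selection: A Quadratic Law, up to Logarithms, for Federated Regression with Ill-Conditioned Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server with a fixed upload budget can hear a little from many clients (parameter dropout) or a full update from a few (client selection). We determine the exchange rate between the two, up to logarithmic factors, for $d$-dimensional least squares with i.i.d. Gaussian data whose unknown covariance has condition number up to $d^7$. Let client $n$ hold $m_n$ samples and upload $k_n$ words of $O(\log d)$ bits over the whole of training, and put $B=\sum_n k_n(k_n+m_n)$. If $B\le d^3/\log^{16}d$ and all $k_n,m_n\le d/\log^8 d$, then, as $d\to\infty$, no protocol does better in the worst case than predicting zero. This holds for arbitrary encoders, any number of rounds, adaptively chosen dropout rates and a free downlink. If $B\ge d^3\log^3d$, with all $k_n,m_n\le d$ and at most $d^8$ clients, an explicit scheme has excess risk $O(d^2/\sum_n k_nm_n)$, which is optimal up to one logarithm. In the range of the lower bound, the value of an upload longer than the local sample size is therefore quadratic in its length. Capping clients with $m$ samples at $k$ words raises the total communication from $\tilde O(d^2)$ to $\tilde\Theta(d^3/(k+m))$.

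**Index Terms:** Federated learning, parameter dropout, client selection, communication complexity, minimax lower bounds.

## 1 Introduction

In federated learning (FL), a server trains a model on data that stay with the clients [2]. The uplink is usually the scarce resource, and there are two common ways to ration it. Client selection takes complete updates from some clients [3], [4]. Parameter dropout takes partial updates from many.

Feng *et al.* [1] argue for the second option. Their FedDD scheme assigns each client its own dropout rate and lets it upload its most important parameters. In their experiments it outperforms client selection at equal traffic. The rates come from a program in which a client's contribution is linear in the fraction that it uploads. Their convergence analysis assumes a bound on the error caused by masking, so it does not say what a partial upload is worth.

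Two questions are thus left open. How much does a client contribute, as a function of its upload size and its amount of data? And can a good enough rule for choosing the uploaded content always make dropout as efficient as selection?

For Gaussian location models, the known information bounds are linear in the message length [6]–[9]. For ill-conditioned regression, the known lower bounds on communication or memory are quadratic in the dimension [11]–[13]. Neither kind of bound distinguishes many short messages from a few long ones.

We answer both questions for Gaussian least squares with an unknown covariance of condition number up to $d^7$. Whether learning is possible is governed by

$$B=\sum_n k_n(k_n+m_n),$$

where $k_n$ is the total number of words that client $n$ uploads and $m_n$ is its sample size. The contributions are as follows.

- **A lower bound for fully interactive protocols.** If $B\le d^3/\log^{16}d$ and all $k_n,m_n\le d/\log^8d$, the worst-case excess risk is $1-o(1)$, as it is for the zero model (Theorem 3). Importance-based masks, error feedback, local training and loss-based allocation are all covered. The main tool shows that any short statistic of Gaussian data can be predicted from $o(d)$ other samples, with a loss quadratic in its length.

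- **A matching scheme.** If $B\ge d^3\log^3d$, with $k_n,m_n\le d$ and at most $d^8$ clients, a scheme that contacts each client once has excess risk $O(d^2/\sum_nk_nm_n)$. No protocol improves this by more than a factor $O(\log d)$ (Theorem 2).

- **A polynomial separation.** For $k,m\le d/\log^8d$, dropout to $k$ words per client needs $\tilde\Theta(d^3/(k+m))$ words in total, whereas selection needs $\tilde O(d^2)$ (Corollary 1). The allocations that maximize $B$ under a budget are themselves client selections (Theorem 1).

Section 2 sets up the problem. Section 3 describes the scheme, and Section 4 treats its design choices. Section 5 states the bounds, and Section 6 uses them to compare dropout with selection. Section 7 discusses earlier work, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Motivation

There are $N$ clients. Client $n$ holds $m_n\ge1$ independent samples of a pair $(x,y)\in\mathbb R^d\times\mathbb R$, and the clients are independent. The server wants to minimize

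$$F(w)=\mathbb E\,(y-\langle w,x\rangle)^2,\qquad F^*=\min_wF(w).$$

Write $\ell=\log d$. A *word* consists of $\beta=\lceil20\log_2d\rceil$ bits and plays the role of one parameter.

A *protocol* repeats the following step. The server picks a client, using the transcript so far and public randomness. That client sends one word, which may be any measurable function of its data, the transcript, and public and private randomness. A client may be picked many times. The server eventually stops and computes a model $\hat w$ from the transcript $T$ and the public randomness.

Let $k_n$ be the number of words that client $n$ sends. Its dropout rate, counted over the whole of training, is $D_n=1-k_n/d$. Define

$$A=\sum_nk_nm_n,\qquad B=\sum_nk_n(k_n+m_n)=d^2\sum_n(1-D_n)\Big(1-D_n+\frac{m_n}d\Big).\tag{1}$$

When rates are assigned adaptively, these quantities depend on $T$.

The lifetime upload is the relevant quantity, because a client that returns often enough can send a complete update in pieces. We study clients that upload less than one model in total. This is natural in cross-device FL, where a device may be seen only once [5].

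The form of $B$ has a simple explanation. With $k$ words, a client can reveal $k$ coordinates of one sample, which gives about $k^2$ products of coordinates. Alternatively, it can reveal $k$ products, each averaged over $m$ samples. Estimating a $d\times d$ covariance in operator norm takes about $d^3$ such products. However, the server only wants the $d$ numbers in $w$. The difficulty is to prove that no protocol can avoid paying for the covariance.

## 3 Overview of the Two-Phase Scheme

The scheme first learns a preconditioner and then runs gradient descent with dropout. Table 1 collects the notation.

**Table 1. Main notation.**

| Symbol | Meaning |
|---|---|
| $d$, $\ell$, $\beta$ | Model size, $\log d$, bits per word |
| $m_n$, $k_n$ | Samples held and words sent by client $n$ |
| $A$, $B$ | The indices in (1) |
| $H$ | Preconditioner, initially $I$ |
| $z=Hx$, $\Gamma$ | Preconditioned feature and its covariance |

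**Step 1. Client grouping.** Discard clients with $k_n=0$. Split the rest into two groups, the first carrying at least $B/4$ of the sum $B$ and the second at least $A/4$ of the sum $A$. Divide the first group into $\lceil6\ell\rceil$ cohorts whose shares of $B$ differ by at most $2d^2$. Steps 2 and 3 are run once per cohort.

**Step 2. Block upload.** Client $n$ forms the $d\times j_n$ matrix $Z_n$ of $j_n$ preconditioned feature vectors. The server draws independent uniform subsets $I_n,I'_n\subseteq[d]$ of size $s_n$. The client communicates the $I_n\times I'_n$ block of $Z_nZ_n^\top$. Section 4.2 specifies $s_n$ and $j_n$.

**Step 3. Preconditioner update.** Let $P_I$ be the projection onto the coordinates in $I$. With sums over the cohort, the server forms

$$\hat\Gamma=\frac{d^2}{\Omega}\sum_nP_{I_n}Z_nZ_n^\top P_{I'_n},\qquad\Omega=\sum_ns_n^2j_n.\tag{2}$$

It symmetrizes $\hat\Gamma$ and sets $H\leftarrow(\hat\Gamma+I/8)^{-1/2}H$.

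**Step 4. Sparse gradient upload.** Number the clients of the second group $1,2,\dots$ and set $w_0=0$. Client $n$ computes

$$g_n=\frac1{m_n}\sum_i(\langle w_{n-1},z_i\rangle-y_i)z_i$$

and uploads the coordinates in a uniform random set $I_n$ of size $k_n$ drawn by the server.

**Step 5. Global update.** With $\alpha_n=k_nm_n/d^2$ and $t_n=40+\sum_{i\le n}\alpha_i$, the server sets

$$w_n=w_{n-1}-\frac{4\alpha_n}{t_n}\cdot\frac d{k_n}P_{I_n}g_n.$$

After the last client, it outputs $\hat w=H^\top w_n$.

Uploaded numbers are rounded to multiples of $d^{-9}$, without bias in Step 4. Such a number fits in one word if its magnitude is at most $d^{10}$. If a number overflows, which a reserved word signals, or if $\hat\Gamma+I/8$ is not positive definite, the server outputs zero.

## 4 Design Optimization

### 4.1 Dropout Rate Allocation

Suppose that its link speed and the deadline limit client $n$ to $K_n$ words, and that the server accepts $W$ words in total. Section 5 identifies $B$ as the index that must cross a threshold, so consider maximizing it.

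**Theorem 1.** *Every maximizer of $B$ over integers $0\le k_n\le K_n$ with $\sum_nk_n\le W$ has $k_n\in\{0,K_n\}$ for all but at most one client.*

*Proof.* If two coordinates lie strictly between their bounds, one word can be moved between them in either direction. Since $B$ is strictly convex, one of the two moves increases it. ∎

Optimizing differential dropout rates for this index thus produces a selection of clients, each sending as much as its link allows, with at most one exception.

### 4.2 Uploaded Parameter Selection

The content of the upload in Step 2 depends on whether words or samples are more plentiful.

- If $k_n>m_n$, take $j_n=1$ and $s_n=\lfloor k_n/2\rfloor$. The client sends the coordinates of one sample in $I_n$ and $I'_n$.
- If $k_n\le m_n$, take $j_n=m_n$ and $s_n=\lfloor\sqrt{k_n}\rfloor$. The client sends the entries of the block.

Both choices use at most $k_n$ words and satisfy

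$$s_n^2j_n\ge k_n(k_n+m_n)/18.\tag{3}$$

## 5 Convergence Analysis and Lower Bound

**Assumption 1.** The law of $(x,y)$ is an unknown member of the class $\mathcal P$ of centered Gaussian laws with $\mathbb Ey^2\le1$ and $d^{-7}I\preceq\operatorname{Cov}(x)\preceq I$.

The risk of a protocol is

$$\mathcal E=\sup_{\mathcal P}\ \mathbb E\min\{1,F(\hat w)-F^*\}.$$

The zero model has $\mathcal E=1$.

**Theorem 2.** *Let Assumption 1 hold and let $d$ be sufficiently large. Fix $N\le d^8$ clients with sample sizes $m_n\le d$ and budgets $k_n\le d$.*

*(a) If $B\ge d^3\ell^3$, the scheme of Section 3 has $\mathcal E\le321\,d^2/A$.*

*(b) Every protocol that respects these budgets has $\mathcal E\ge d^2/(40d^2+4\beta A)$.*

Under the condition in (a) we have $A\ge B/(2d)\ge d^2\ell^3/2$. The risk therefore tends to zero, and the two bounds agree up to a factor $O(\ell)$. The proof is in Appendix A.

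The main result shows that the condition on $B$ cannot be avoided.

**Assumption 2.** Every client has $m_n\le d/\ell^8$ and, on every transcript, $k_n\le d/\ell^8$.

**Theorem 3.** *For every $\eta>0$, the following holds for all sufficiently large $d$. Under Assumptions 1 and 2, every protocol for which*

$$\sum_nk_n(k_n+m_n)\le d^3/\ell^{16}$$

*on every transcript has $\mathcal E\ge1-\eta$. The number of available clients is unrestricted, and the $k_n$ may be chosen adaptively.*

Appendix B gives the proof. In the hard instances, the features lie close to a hidden subspace, and the label affects only their small displacement from it. The argument has three parts.

First, the protocol can be approximately simulated from one batch of $o(d)$ samples, by giving every client random combinations of that batch. The simulation loses $\tilde O(k_n(k_n+m_n)/d)$ in relative entropy per client. Hence the transcript says little about the subspace.

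Second, the subspace then remains uncertain in almost all normal directions. A Fourier estimate shows that, along those directions, the likelihood of the transcript is close to a polynomial on a very long interval.

Third, such a likelihood cannot decay quickly near the true parameter. This prevents the output from correlating with that parameter.

## 6 Performance Comparison

The comparison in this section is analytical. Let every client hold $m$ samples. Let $W(k)$ be the smallest worst-case total upload among protocols with $\mathcal E\le1/2$ in which no client sends more than $k$ words. Client selection corresponds to $k=d$.

**Corollary 1.** *Under Assumption 1, for large $d$ and $1\le k,m\le d/\ell^8$,*

$$\frac{d^3}{(k+m)\ell^{16}}\le W(k)\le\frac{2d^3\ell^3}{k+m},\qquad\text{whereas}\qquad W(d)\le2d^2\ell^3.$$

*Proof.* A protocol with total upload at most $W$ has $B\le(k+m)W$, so Theorem 3 gives the lower bound. For the upper bounds, apply Theorem 2(a) to $\lceil d^3\ell^3/(k(k+m))\rceil$ clients, also with $k=d$. ∎

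**Table 2. Resources for $\mathcal E\le 1/2$, up to logarithmic factors.**

| Words per client | Samples per client | Clients | Total words |
|---|---|---|---|
| $1$ | $d^{1/2}$ | $d^{5/2}$ | $d^{5/2}$ |
| $d^{1/2}$ | $1$ | $d^2$ | $d^{5/2}$ |
| $d^{3/4}$ | $d^{1/2}$ | $d^{3/2}$ | $d^{9/4}$ |
| $d$ (selection) | at most $d$ | at most $d$ | at most $d^2$ |

In the range of Corollary 1, if clients upload a fraction $p=k/d$ of the model and $m\le k$, the number of clients needed is $\tilde\Theta(d/p^2)$. A linear valuation of uploads would predict $d/p$.

The penalty comes from the unknown covariance. If the covariance is known, Steps 4 and 5 alone reach risk $1/2$ with $O(d^2/m)$ words for every $k\le d$, by (5) in Appendix A.

These results do not contradict the experiments in [1], where the same clients return for many rounds and the data are mostly label-skewed. They do show that the advantage observed there is not a general property of parameter dropout. The statements are asymptotic, and their logarithmic factors are too large to give predictions at a fixed dropout rate such as 40%.

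## 7 Related Work

### 7.1 Dropout and Selection in FL

FedCS [3] and Oort [4] select clients by speed or utility, and FedDD [1] replaces selection by client-specific dropout. Philippenko and Dieuleveut [10] compare sparsification, quantization and partial participation for least squares through the variance of a particular stochastic gradient method. Theorem 3 applies to all algorithms within its budgets.

### 7.2 Estimation under Communication Constraints

Zhang *et al.* [6], Braverman *et al.* [7] and Acharya *et al.* [9] prove bounds for Gaussian mean estimation that are linear in the number of bits. Barnes, Han and Özgür [8] bound the Fisher information of interactive protocols, and Theorem 2(b) is an application of their method. They also obtain a bound quadratic in the message length when the variances themselves are being estimated. Rahmani *et al.* [14] study covariance estimation with the features split between parties.

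In our problem the covariance is a nuisance parameter. A lower bound for estimating it does not imply one for regression.

Short messages are known to be very weak for learning parities [15] and for non-interactive learning of linear models [16]. Those results do not cover interactive Gaussian regression.

### 7.3 Lower Bounds for Regression and Related Techniques

Dagan, Kur and Shamir [11], Vempala, Wang and Woodruff [12], and Sharan, Sidford and Valiant [13] establish barriers of order $d^2$ bits for memory or communication in regression. Corollary 1 exceeds this order by the factor $d/(k+m)$, up to logarithms. We know of no earlier tight trade-off between message length, local sample size and number of clients for this problem.

Several ingredients have precedents.

- Steps 2 and 3 combine compressive covariance estimation [17] with recursive preconditioning [18].
- Lemma 1 is related to the theorem of Klartag and Regev [19] on sampling a set by a random subspace. Its proof uses the Brownian approach to Gaussian entropy inequalities [20].
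- Lemma 3 adapts the density-restoring partitions of Göös, Pitassi and Watson [21] from coordinates to subspaces.
- Lemma 4 uses the Fourier argument behind Kaufman's projection theorem [22].

## 8 Conclusion

For Gaussian least squares with unknown covariance of condition number up to $d^7$, and for lifetime uploads and local sample sizes at most $d/\log^8d$, learning becomes possible when $\sum_nk_n(k_n+m_n)$ reaches $d^3$, up to logarithmic factors. In this range, no rule for choosing the uploaded content removes the cost of spreading a budget over many clients.

The exponents of the logarithms and of the condition number are not optimized. Finding the smallest condition number at which the quadratic law appears remains open. So does the effect of heterogeneous client distributions, which may favor dropout.

## References

[1] Z. Feng, X. Chen, Q. Wu, W. Wu, X. Zhang and Q. Huang, "FedDD: Toward communication-efficient federated learning with differential parameter dropout," arXiv:2308.16835.

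[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] T. Nishio and R. Yonetani, "Client selection for federated learning with heterogeneous resources in mobile edge," ICC, 2019.

[4] F. Lai *et al.*, "Oort: Efficient federated learning via guided participant selection," OSDI, 2021.

[5] P. Kairouz *et al.*, "Advances and open problems in federated learning," Found. Trends Mach. Learn., 2021.

[6] Y. Zhang, J. Duchi, M. Jordan and M. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," NeurIPS, 2013.

[7] M. Braverman *et al.*, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[8] L. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

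[9] J. Acharya, C. Canonne, Z. Sun and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," arXiv:2010.06562.

[10] C. Philippenko and A. Dieuleveut, "Compressed and distributed least-squares regression: Convergence rates with applications to federated learning," arXiv:2308.01358.

[11] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498.

[12] S. Vempala, R. Wang and D. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[13] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," STOC, 2019.

[14] M. Rahmani, M. Yassaee and M. Aref, "Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality," arXiv:2507.16953.

[15] J. Steinhardt, G. Valiant and S. Wager, "Memory, communication, and statistical queries," COLT, 2016.

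[16] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," arXiv:1911.04014.

[17] M. Azizyan, A. Krishnamurthy and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[18] G. Kamath, J. Li, V. Singhal and J. Ullman, "Privately learning high-dimensional distributions," COLT, 2019.

[19] B. Klartag and O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640.

[20] J. Lehec, "Representation formula for the entropy and functional inequalities," Ann. Inst. H. Poincaré Probab. Statist., 2013.

[21] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," FOCS, 2017.

[22] R. Kaufman, "On Hausdorff dimension of projections," Mathematika, 1968.

[23] J. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

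[24] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

## Appendix A: Proof of Theorem 2

Both appendices use the Gaussian level-one inequality. If $G$ is standard Gaussian and $\psi(G)\in[0,1]$ has mean $p>0$, then

$$\big|\mathbb E[G\psi(G)]/p\big|^2\le2\log(1/p).\tag{4}$$

Indeed, for $u=\mathbb E[G\psi]/p$, Jensen's inequality gives $e^{|u|^2}\le\mathbb E[\psi e^{\langle u,G\rangle}]/p\le e^{|u|^2/2}/p$.

They also use the rectangle property of protocols. Once the public randomness is fixed, the probability of a transcript given all the data is a product of one factor in $[0,1]$ for each client that speaks. Each factor depends only on the transcript and that client's data.

### Part (a)

*Grouping.* Each term of $A$ or $B$ is at most $2d^2$, and both sums are at least $d^2\ell^3/2$. By Chebyshev's inequality, a uniformly random split satisfies Step 1 with probability $1-o(1)$. Assigning each client to the currently lightest cohort balances the cohorts. By (3), each cohort has $\Omega\ge cd^3\ell^2$ for an absolute $c>0$.

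*Preconditioning.* Suppose that $\Gamma\preceq I$ at the start of a cohort. Before rounding, (2) has mean $\Gamma$. The Gaussian moment formula gives

$$\mathbb E(Z_nZ_n^\top)^2=j_n(j_n+1)\Gamma^2+j_n(\operatorname{tr}\Gamma)\Gamma\preceq3j_nd\,I.$$

Hence the summands $Y_n$ of (2), including the factor $d^2/\Omega$, satisfy

$$\sum_n\mathbb EY_nY_n^\top\preceq\frac{d^4}{\Omega^2}\sum_n\Big(\frac{s_n}d\Big)^23j_nd\,I=\frac{3d^3}\Omega I,$$

and the same bound holds for $\sum_n\mathbb EY_n^\top Y_n$.

We have $\|Z_n\|\le3\sqrt d$ except with probability $e^{-d/2}$. Truncating $Y_n$ to this event gives $\|Y_n\|\le9d^3/\Omega$ and changes the total mean by an exponentially small amount. On these events no overflow occurs, and rounding changes (2) by $o(1)$ in norm.

The matrix Bernstein inequality [23] states that independent centered $d\times d$ matrices of norm at most $b$, whose two variance sums have norm at most $v$, have a sum of norm at least $t$ with probability at most $2d\exp(-t^2/(2v+2bt/3))$. Here $b,v=O(\ell^{-2})$. Thus $\|\hat\Gamma-\Gamma\|\le1/8$ except with probability $e^{-c'\ell^2}$.

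On this event, if $\Gamma\succeq\lambda I$, then

$$\Gamma\preceq\hat\Gamma+I/8\preceq\big(1+\tfrac1{4\lambda}\big)\Gamma.$$

The next covariance therefore lies between $\lambda'I$ and $I$, where $1/\lambda'=1+1/(4\lambda)$. Starting from $1/\lambda=d^7$, after $\lceil6\ell\rceil$ cohorts we have $I/2\preceq\Gamma\preceq I$.

*Gradient phase.* First ignore overflow. Let $\Delta_n$ be $w_n$ minus the minimizer in the preconditioned coordinates, so that $|\Delta_0|^2\le2$. Given the past, $g_n$ has mean $\Gamma\Delta_{n-1}$.

The residual has variance at most $1+|\Delta_{n-1}|^2$. By the Gaussian fourth-moment formula, the rounded gradient has second moment at most $5(d/m_n)(1+|\Delta_{n-1}|^2)$. Masking and rescaling multiply this by $d/k_n$. For $e_n=\mathbb E|\Delta_n|^2$ we obtain

$$e_n\le\Big(1-\frac{4\alpha_n}{t_n}\Big)e_{n-1}+\frac{80\alpha_n}{t_n^2}(1+e_{n-1})\le\frac{t_{n-1}^2}{t_n^2}e_{n-1}+\frac{80\alpha_n}{t_n^2},$$

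where the last step uses $t_n\ge40$. Induction gives

$$\mathbb E\big[F(H^\top w_n)-F^*\big]\le e_n\le80/t_n.\tag{5}$$

The final $t_n$ is at least $A/(4d^2)$. By Markov's inequality, overflow has probability at most $15Nd/d^{20}$. The total failure probability is thus below $d^{-8}\le d^2/A$, which proves (a).

### Part (b)

Fix the public randomness. Let $x\sim\mathcal N(0,I)$ and $y=\langle w,x\rangle+\epsilon$, with independent $\epsilon\sim\mathcal N(0,1/2)$ and $w$ in the centered cube of side $1/\sqrt d$. The score of client $n$'s data is $S_n=2\sum_i\epsilon_ix_i$, and the score of the transcript is $\sum_n\mathbb E[S_n\mid T]$.

By the rectangle property, the clients' data are independent given $T$. The cross terms in the Fisher information therefore equal $\mathbb E\langle S_n,S_{n'}\rangle=0$.

Condition on client $n$'s residuals and on the other clients' data and coins. Then $S_n\sim\mathcal N(0,4\sum_i\epsilon_i^2\,I)$, and $T$ takes at most $2^{\beta k_n}$ values. By (4) and Jensen's inequality, $\mathbb E|\mathbb E[S_n\mid T]|^2\le4\beta k_nm_n$. So the Fisher information has trace at most $4\beta A$.

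The van Trees inequality [8, Eq. (8)] states that, on a cube of half-width $c$ on which this trace is at most $J$, some fixed prior gives every estimator mean squared error at least $d^2/(J+\pi^2d/c^2)$. Here $\pi^2d/c^2\le40d^2$. The excess risk is $|\hat w-w|^2$. Since the cube has diameter one, projecting $\hat w$ onto it shows that the bound also holds for the truncated loss. ∎

## Appendix B: Proof of Theorem 3

Fix $\varepsilon\in(0,1/10)$ and let $d\to\infty$. Constants $c,C$ may depend on $\varepsilon$ and change from line to line. Set

$$r=\lfloor d/\ell^8\rfloor,\quad d_0=d-r,\quad q=\lceil r\ell\rceil,\quad h=\lceil d/\ell^3\rceil,\quad\delta=d^{-3},\quad\tau=\delta^2/32,\quad\rho=e^{-4}.$$

**Hard instances.** Let $\gamma$ be the law of an $r\times d_0$ matrix with independent $\mathcal N(0,1/d_0)$ entries. Draw $M$ from $\gamma$ conditioned on $\|M\|\le3$, an event of probability at least $1/2$. Independently, draw $\theta\sim\mathcal N(0,(\varepsilon r)^{-1}I_r)$. A sample is

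$$x=(a,\ Ma+\delta\xi+\delta\theta y),$$

where $a\in\mathbb R^{d_0}$, $\xi\in\mathbb R^r$ and the label $y$ are independent standard Gaussians. For $u\in\mathbb R^r$ write $u^\downarrow=(0,u)\in\mathbb R^d$.

Let $\Sigma_M$ be the covariance of $(a,Ma+\delta\xi)$. The map $(a,b)\mapsto(a,Ma+b)$ and its inverse have norm at most 4, so $2\tau I\preceq\Sigma_M\preceq16I$. Consequently the law of $(x/5,y)$ belongs to $\mathcal P$ whenever $|\theta|\le1/\delta$, which has probability $1-o(1)$. We absorb the factor 5 into the protocol.

Write $\hat w=(w',w'')$ with $w''\in\mathbb R^r$. Let $\hat u=w''/|w''|$, or a fixed unit vector if $w''=0$. Then

$$F(\hat w)=|w'+M^\top w''|^2+\delta^2|w''|^2+(1-\delta\langle w'',\theta\rangle)^2.$$

Minimizing over the length of $w''$, and then over its direction, gives

$$F(\hat w)\ge\frac1{1+\langle\hat u,\theta\rangle^2},\qquad F^*=\frac1{1+|\theta|^2}.\tag{6}$$

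**Regularizing the protocol.** It suffices to bound the Bayes risk for each value of the public randomness, so fix that value. By stopping when necessary, we may assume that the budgets hold whatever words are sent. At most $d^3/\ell^{16}$ clients speak.

Let each client independently, with probability $d^{-4}$, ignore its data and send uniformly random words throughout. This changes the law of $T$ by at most $1/d$ in total variation. The factor $\varphi_{n,T}$ of a speaking client in the rectangle property now satisfies

$$e^{-\Lambda_n}\le\varphi_{n,T}\le1,\qquad\Lambda_n=4\ell+\beta k_n\log2=O(k_n\ell)=O(q).\tag{7}$$

Let $L_n(\theta')$ be the mean of $\varphi_{n,T}$ over fresh data drawn with parameters $(M,\theta')$. The likelihood of $T$ is $L(\theta')=\prod_nL_n(\theta')$. Here and below, $n$ ranges over the speaking clients.

**A reference batch.** Given $M$, and independently of everything else, draw $X\in\mathbb R^{d\times h}$ with i.i.d. $\mathcal N(0,\Sigma_M-\tau I)$ columns. This batch is used only in the analysis.

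For $m\le h$, let $\Theta$ be a uniformly random $h\times m$ matrix with orthonormal columns, and let $G'$ be an independent standard Gaussian $d\times m$ matrix. Call $X\Theta+\sqrt\tau G'$ a *pseudo-sample*. Given only $M$, its columns are i.i.d. $\mathcal N(0,\Sigma_M)$. For a function $\varphi$ on $\mathbb R^{d\times m}$, define

$$\hat\varphi(X)=\mathbb E\big[\varphi(X\Theta+\sqrt\tau G')\mid X\big].$$

**Spread laws.** Let $V\subseteq\mathbb R^r$ be a subspace, with orthogonal projection $P_V$. A law $\pi$ on $\{\|M\|\le3\}$ is *$V$-spread* if $P_{V^\perp}M$ is almost surely constant and

$$\pi\big(|M^\top u-z|<\rho\big)\le e^{-d_0}\quad\text{for all unit }u\in V\text{ and all }z\in\mathbb R^{d_0}.\tag{8}$$

The proof rests on four lemmas.

**Lemma 1.** *Fix $M$, $m\le h$, $\Lambda>0$ and a measurable $\varphi:\mathbb R^{d\times m}\to[e^{-\Lambda},1]$. Put $\mu=\mathbb E\hat\varphi(X)$ and*

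$$\zeta=\frac{8\Lambda(\Lambda+m)}h\log(1+16/\tau).$$

*Then $\mathbb E\log(\mu/\hat\varphi)\le\zeta/2$, and $\mathbb P\big(\log(\mu/\hat\varphi)\ge u+\zeta/2\big)\le e^{-u^2/(2\zeta)}$ for all $u>0$.*

**Lemma 2.** *The mutual information satisfies $I(M;\theta,X,T)=O(rd/\ell^2)$.*

**Lemma 3.** *There is a function $\mathcal G$ of $(M,\theta,X,T)$ that determines $(\theta,X,T)$ and a subspace $V$, such that the law of $M$ given $\mathcal G$ is almost surely $V$-spread and $\mathbb E\dim V^\perp=O(r/\ell^2)$.*

**Lemma 4.** *Let $\pi$ be $V$-spread, let $v\in\mathbb R^r$ be a unit vector with $|P_{V^\perp}v|\le\delta$, and let $\psi:\mathbb R^d\to[0,1]$ be measurable. With $\mathrm{He}_q$ the probabilists' Hermite polynomial, define*

$$c_M(\psi)=\frac1{\sqrt{q!}}\,\mathbb E_{a,\xi}\big[\psi(a,Ma+\delta\xi)\,\mathrm{He}_q(\langle v,\xi\rangle)\big]\in[-1,1].$$

*Then $\mathbb E_\pi|c_M(\psi)|\le(C\delta)^q$.*

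### Proof of Lemma 1

Put $S=\Sigma_M-\tau I$ and write $X=S^{1/2}G_1$, where $G_t$ is a standard $d\times h$ Brownian motion. For $g\in\mathbb R^{d\times m}$ define

$$f_t(g)=\mathbb E\,\varphi\big(S^{1/2}g+\Xi_t^{1/2}G'\big),\qquad\Xi_t=(1-t)S+\tau I.$$

The Doob martingale of $\hat\varphi(X)$ is $Z_t=\mathbb E_\Theta f_t(G_t\Theta)$. It runs from $Z_0=\mu$ to $Z_1=\hat\varphi(X)$.

Gaussian integration by parts gives $\nabla f_t=S^{1/2}\Xi_t^{-1/2}\mathbb E[G'\varphi]$. Since $\|S\|\le16$, (4) yields

$$\|\nabla\log f_t\|_F^2\le\frac{2\Lambda}{1-t+\tau/16}.\tag{9}$$

Let $\nu$ be the law of $\Theta$ reweighted by the density $f_t(G_t\Theta)/Z_t$, which is at most $e^\Lambda$. The gradient of $\log Z_t$ with respect to $G_t$ is

$$\nabla\log Z_t=\mathbb E_\nu\big[\nabla\log f_t(G_t\Theta)\,\Theta^\top\big].$$

Let $u\in\mathbb R^h$ be a unit vector. For uniform $\Theta$, the product of $|\Theta^\top u|^2$ with an independent $\chi^2_h$ variable is a $\chi^2_m$ variable. Jensen's inequality gives $\mathbb E\exp(h|\Theta^\top u|^2/4)\le2^{m/2}$. Applying Jensen's inequality again, now under $\nu$, gives

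$$\mathbb E_\nu|\Theta^\top u|^2\le4(\Lambda+m)/h.$$

It follows that $\mathbb E_\nu\|J\Theta\|_F^2\le4(\Lambda+m)/h$ for every $d\times h$ matrix $J$ with $\|J\|_F=1$. We have $\langle J,\nabla\log Z_t\rangle=\mathbb E_\nu\langle J\Theta,\nabla\log f_t\rangle$, so Cauchy–Schwarz and (9) give

$$\|\nabla\log Z_t\|_F^2\le\frac{8\Lambda(\Lambda+m)}{h(1-t+\tau/16)}.$$

The martingale $Y_t=\int_0^t\langle\nabla\log Z_s,dG_s\rangle$ therefore has quadratic variation $\langle Y\rangle_1\le\zeta$. By Itô's formula, $\log(\mu/\hat\varphi)=-Y_1+\langle Y\rangle_1/2$. The variable $Y_1$ is centered and sub-Gaussian with variance proxy $\zeta$, which proves both claims. ∎

### Proof of Lemma 2

Since $\theta$ is independent of $(M,X)$, the information equals $I(M;X)+I(M;T\mid\theta,X)$.

Consider one column of $X$. Its first $d_0$ coordinates are independent of $M$. Its last $r$ coordinates have covariance at most $16I$. Given $M$ and the first coordinates, they are Gaussian with covariance at least $\tau I$. The columns are independent given $M$, so

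$$I(M;X)\le\frac{hr}2\log(16/\tau)=O(rd/\ell^2).$$

For the second term, let $\mathbf y\in\mathbb R^{m_n}$ be a standard Gaussian vector of labels and put

$$\phi_n(U)=\mathbb E_{\mathbf y}\,\varphi_{n,T}\big(U+\delta\theta^\downarrow\mathbf y^\top,\ \mathbf y\big).$$

As a function of $T$, the product $\prod_n\hat\phi_n(X)$ is a probability distribution that depends only on $(\theta,X)$. It is the law of the transcript when each client builds its data from its own independent pseudo-sample. The variational upper bound on mutual information gives

$$I(M;T\mid\theta,X)\le\mathbb E\sum_n\log\frac{L_n(\theta)}{\hat\phi_n(X)}.$$

Given $(M,\theta,T)$, the batch $X$ keeps its law given $M$, and $\hat\phi_n(X)$ has mean $L_n(\theta)$. By Lemma 1 and (7), the right side is at most

$$\frac{C\ell^3}h\,\mathbb E\sum_nk_n(k_n+m_n)\le\frac{Cd^2}{\ell^{10}}=O(rd/\ell^2).\qquad∎$$

### Proof of Lemma 3

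Start with $V=\mathbb R^r$ and the law $\pi$ of $M$ given $(\theta,X,T)$. While (8) fails for some $(u,z)$, do the following:

1. Reveal whether $|M^\top u-z|<\rho$.
2. If it does hold, also reveal $M^\top u$ and replace $V$ by $V\cap u^\perp$.
3. Update $\pi$ by conditioning on what was revealed.

The probability in (8) is lower semicontinuous in $(u,z)$, so the choice can be made measurably from a countable dense set. Each test succeeds with probability greater than $e^{-d_0}$, and at most $r$ tests succeed. The process therefore stops almost surely, with a $V$-spread law. Let $\mathcal G$ consist of $(\theta,X,T)$ and everything revealed.

To count the successes, let $\Phi\ge0$ be the relative entropy of the law of $P_VM$ under $\pi$ with respect to its law under $\gamma$. Initially,

$$\mathbb E\Phi\le I(M;\theta,X,T)+\log2.$$

Consider a test with success probability $p$. Its answer increases $\Phi$ in expectation by the binary entropy of $p$, which is at most $p\log(e/p)\le p(1+d_0)$.

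After a success, $M^\top u$ lies in a ball of radius $\rho$, whose $\mathcal N(0,I/d_0)$ measure is at most $(\rho\sqrt e)^{d_0}=e^{-3.5d_0}$. Under $\gamma$, rows in orthogonal directions are independent. By the chain rule, revealing and removing this row decreases $\Phi$ in expectation by at least $3.5d_0$.

Each test thus decreases $\Phi$ in expectation by at least $2pd_0$. Summing over the tests gives

$$2d_0\,\mathbb E\dim V^\perp\le I(M;\theta,X,T)+\log2,$$

and Lemma 2 finishes the proof. ∎

### Proof of Lemma 4

Let $\sigma(M)$ be the sign of $c_M(\psi)$, let $p_\delta$ be the density of $\mathcal N(0,\delta^2I_r)$, and put

$$f_a(b)=\mathbb E_\pi\big[\sigma(M)\,p_\delta(b-Ma)\big].$$

Since $\delta^q\partial_v^qp_\delta(b)=(-1)^q\,\mathrm{He}_q(\langle v,b\rangle/\delta)\,p_\delta(b)$ and $|\psi|\le1$, we have

$$\sqrt{q!}\;\mathbb E_\pi|c_M(\psi)|\le\delta^q\,\mathbb E_a\|\partial_v^qf_a\|_{L^1}.$$

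By Cauchy–Schwarz, the region $|b|>d$ contributes at most

$$\sqrt{q!}\,\sup_{\|M\|\le3}\mathbb P(|Ma+\delta\xi|>d)^{1/2}\le\sqrt{q!}\,e^{-d}.$$

The remaining ball has volume at most $(2d)^r$. Therefore

$$\mathbb E_\pi|c_M(\psi)|\le e^{-d}+\Big((2d)^r\,\frac{\delta^{2q}}{q!}\,\mathbb E_a\|\partial_v^qf_a\|_{L^2}^2\Big)^{1/2}.\tag{10}$$

Let $M,M'$ be independent draws from $\pi$, and put $K=2\delta^2I+(M-M')(M-M')^\top$. After averaging over the Gaussian vector $a$, the squared modulus of the Fourier transform of $f_a$ at $\omega$ is at most $\mathbb E\,e^{-\omega^\top K\omega/2}$. Plancherel's identity and the Gaussian moment formula give

$$\frac{\delta^{2q}}{q!}\,\mathbb E_a\|\partial_v^qf_a\|_{L^2}^2\le\frac{\delta^{2q}}{q!\,(2\pi)^r}\,\mathbb E\int\langle v,\omega\rangle^{2q}e^{-\omega^\top K\omega/2}\,d\omega\le2^q\delta^{-r}\,\mathbb E\big(\delta^2v^\top K^{-1}v\big)^q.\tag{11}$$

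Call the pair *separated* if $|(M-M')^\top u|\ge\rho/2$ for all unit $u\in V$. Since $P_{V^\perp}(M-M')=0$, a separated pair satisfies $K\succeq\delta^2P_{V^\perp}+(\rho^2/4)P_V$. Hence $\delta^2v^\top K^{-1}v\le C\delta^2$ for separated pairs. For every pair, this quantity is at most 1.

Take a $(\rho/12)$-net of the unit sphere of $V$ with at most $(36/\rho)^r$ points. Since $\|M-M'\|\le6$, a pair that is not separated has $|M^\top u-M'^\top u|<\rho$ at some point $u$ of the net. By (8), applied conditionally on $M'$, this has probability at most $(36/\rho)^re^{-d_0}$. That is at most $\delta^{2q}$, because $q\ell=o(d)$.

The last expectation in (11) is thus at most $(C\delta)^{2q}$. Finally, $(2d/\delta)^r\le C^q$ and $e^{-d}\le\delta^q$, so (10) gives the claim. ∎

### Proof of Theorem 3

**Step 1. A random direction close to $V$.** Under $\mathbb P$, let $g$ be a copy of $\theta$ that is independent of everything else. Put

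$$s_0=r/\ell^{3/2},\qquad p_0=\delta^{2s_0}=e^{-6r/\sqrt\ell},\qquad\mathcal T=\big\{g:\ |P_{V^\perp}g|\le\delta,\ \ 1\le|g|\le2/\sqrt\varepsilon\big\}.$$

By Lemma 3 and Markov's inequality, $\dim V^\perp\le s_0$ with probability $1-o(1)$. In that case $\mathbb P(g\in\mathcal T\mid V)\ge p_0$. Indeed, each coordinate of $g$ in an orthonormal basis of $V^\perp$ has magnitude at most $\delta/\sqrt r$ with probability at least $c\delta$, and $|P_Vg|^2$ independently concentrates at $1/\varepsilon$.

Define a second law $\mathbb Q$. First draw $(M,\theta,X,T)$ conditioned on $\dim V^\perp\le s_0$, and then draw $g$ conditioned on $\mathcal T$. This law has three properties.

- The law of $(M,\theta,T)$ is within $o(1)$ in total variation of its law under $\mathbb P$.
- Every event $E$ satisfies $\mathbb Q(E)\le2\mathbb P(E)/p_0$. Events of $\mathbb P$-probability $o(p_0)$ can therefore be discarded.
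- Given $(\mathcal G,g)$, the law of $M$ is $V$-spread, and $v=g/|g|$ satisfies the hypothesis of Lemma 4.

Set $R=d^3/\ell$ and $\lambda(t)=L(\theta+tg)/L(\theta)$.

**Step 2. High derivatives of the likelihood are small.** Fix a speaking client $n$. For its label vector $\mathbf y$, choose measurably an orthogonal matrix $O_{\mathbf y}$ with first row $\mathbf y^\top/|\mathbf y|$. Under the parameter $\theta+tg$, its feature matrix can be written as

$$\big(U_1+\delta|\mathbf y|(\theta+tg)^\downarrow,\ U_2,\dots,U_{m_n}\big)\,O_{\mathbf y},$$

where the $U_i$ are i.i.d. $\mathcal N(0,\Sigma_M)$ and independent of $\mathbf y$. After this rotation, only one column depends on $t$.

Let $\psi_{t,\mathbf y,U}(z)$ be the value of $\varphi_{n,T}$ on these data when $U_1$ is replaced by $z$. This function does not involve $M$. Differentiating the Gaussian shift of $U_1$ gives

$$\frac{d^q}{dt^q}L_n(\theta+tg)=|g|^q\sqrt{q!}\;\mathbb E_{\mathbf y,U}\big[|\mathbf y|^q\,c_M(\psi_{t,\mathbf y,U})\big].$$

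Define

$$\chi_n(U)=\frac1{2R}\int_{-R}^R\frac{\mathbb E_{\mathbf y}\big[|\mathbf y|^q\,|c_M(\psi_{t,\mathbf y,U})|\big]}{\mathbb E|\mathbf y|^q}\,dt\ \in[0,1].$$

We have $\mathbb E|\mathbf y|^q\le(m_n+q)^{q/2}\le(2q)^{q/2}$. For $g\in\mathcal T$ it follows that

$$\frac1{2R}\int_{-R}^R\Big|\frac{d^q}{dt^q}L_n(\theta+tg)\Big|\,dt\le(Cq)^q\,\mathbb E_U\chi_n.\tag{12}$$

Lemma 4 does not directly bound $\mathbb E_U\chi_n$, because the law of $U$ depends on $M$. The law of a pseudo-sample, however, is determined by $X$ and hence by $\mathcal G$. Lemma 4 and Fubini's theorem therefore give

$$\mathbb E_{\mathbb Q}\big[\hat\chi_n(X)\mid\mathcal G,g\big]\le(C\delta)^q.$$

By Markov's inequality, outside $\mathbb Q$-probability $d^3e^{-q}$, every speaking client has $\hat\chi_n(X)\le(eC\delta)^q$.

We now return from pseudo-samples to true samples. Under $\mathbb P$, condition on $(M,\theta,T,g)$. This fixes $\chi_n$ and leaves $X$ with its law given $M$. Apply Lemma 1 to $\max\{\chi_n,\delta^q\}$, with $\Lambda=3q\ell$ and $u=q$. Here $\zeta=O(q^2\ell^3/h)=O(q/\ell)$. Outside $\mathbb P$-probability $d^3e^{-cq\ell}=o(p_0)$, every speaking client satisfies

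$$\mathbb E_U\chi_n\le e^{2q}\big(\hat\chi_n(X)+\delta^q\big).$$

With $\mathbb Q$-probability $1-o(1)$, the left side of (12) is therefore at most $(Cq\delta)^q$ for all $n$.

**Step 3. Polynomial approximation.** Work on this event. Let $p_n$ be the Taylor polynomial of degree $q-1$ of $t\mapsto L_n(\theta+tg)$ at zero. For $|t|\le R$, the integral form of the remainder gives

$$|L_n(\theta+tg)-p_n(t)|\le\frac{2R^q(Cq\delta)^q}{(q-1)!}\le(C/\ell)^q\le d^{-4}L_n(\theta+tg),$$

where the last step uses (7). Hence $p=\prod_np_n/L(\theta)$ is a polynomial of degree $J\le qd^3/\ell^{16}$ such that

$$p(0)=1,\qquad\lambda/2\le p\le2\lambda\ \text{ on }[-R,R].\tag{13}$$

**Step 4. The likelihood cannot decay quickly.** Put $\iota=r/\ell^{1/4}$. Under $\mathbb P$, given $(M,\theta,g)$, each $\lambda(t)$ is a likelihood ratio and has mean one. Outside $\mathbb P$-probability $e^{-\iota}=o(p_0)$, the average of $\lambda$ over $[-R,R]$ is thus at most $e^\iota$.

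We use three classical facts about a polynomial $p$ of degree $J$.

1. On any interval, $\max|p|$ is at most $(J+1)^2$ times the average of $|p|$. This follows by expanding $p$ in Legendre polynomials, which are bounded by one.
2. For complex $z$, $|p(z)|\le e^{J|z|/R}\max_{[-R,R]}|p|$. This is a consequence of Bernstein's lemma [24].
3. For an absolute constant $\alpha\in(0,1)$, $|p(0)|\le(\max_{[1,2]}|p|)^\alpha(\max_{|z|\le3}|p|)^{1-\alpha}$. This is the two-constants theorem [24] for the disc of radius 3 slit along $[1,2]$.

Both $J/R$ and $\log(J+1)$ are $o(\iota)$. By (13) and the first two facts, $|p|\le e^{2\iota}$ on $|z|\le3$. The third fact then gives $\max_{[1,2]}|p|\ge e^{-2\iota/\alpha}$. Using the first fact and (13) once more, we conclude that

$$\int_1^2\lambda(t)\,dt\ge e^{-C\iota}=e^{-o(r)}\tag{14}$$

with $\mathbb Q$-probability $1-o(1)$.

**Step 5. The output is nearly orthogonal to $\theta$.** For $t\in[1,2]$, let $E_t$ be the event $|\langle\hat u,\theta-g/t\rangle|>\varepsilon$. The quantity $\mathbb E_{\mathbb P}[\lambda(t)\mathbf 1_{E_t}]$ is the probability of $E_t$ when the transcript is generated with parameter $\theta+tg$.

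The Gaussian vector $\theta-g/t$ is independent of $(M,\theta+tg)$, and hence of $\hat u$ in that experiment. Its covariance is at most $2I/(\varepsilon r)$, so

$$\mathbb E_{\mathbb P}\big[\lambda(t)\mathbf 1_{E_t}\big]\le2e^{-\varepsilon^3r/4}.$$

Also, $g$ is independent of $\hat u$ under $\mathbb P$. Outside $\mathbb P$-probability $4e^{-\varepsilon^3r/8}=o(p_0)$, we therefore have both

$$\int_1^2\lambda(t)\mathbf 1_{E_t}\,dt\le e^{-\varepsilon^3r/8}\qquad\text{and}\qquad|\langle\hat u,g\rangle|\le\varepsilon.$$

Comparing the first inequality with (14) shows that $E_t$ fails for some $t\in[1,2]$. Together with the second, this gives $|\langle\hat u,\theta\rangle|\le2\varepsilon$.

This conclusion holds with $\mathbb Q$-probability $1-o(1)$ and involves only $(\theta,T)$. It therefore holds with probability $1-o(1)$ under $\mathbb P$, and also for the protocol before regularization. Moreover, $|\theta|^2\ge1/(2\varepsilon)$ with probability $1-o(1)$. By (6),

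$$F(\hat w)-F^*\ge\frac1{1+4\varepsilon^2}-2\varepsilon\ge1-3\varepsilon$$

with probability $1-o(1)$. The instance lies in $\mathcal P$ with probability $1-o(1)$, and all estimates are uniform over protocols. Hence $\mathcal E\ge1-3\varepsilon-o(1)$. Choosing $\varepsilon<\eta/4$ completes the proof. ∎
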